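# Laplacian Eigenmaps from a Bounded Number of Random Similarities per Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laplacian eigenmaps begins with $n^2$ similarities, which may be costly to compute. Levin and Lyzinski asked what is lost when only a random subset is measured, with noise. We show that for data on a manifold the loss due to occlusion can be removed almost entirely. The manifold and the smooth kernel are both unknown, and the kernel matrix may have full rank. For any fixed $b$, a polynomial-time algorithm uses $O(n)$ exact, uniformly random entries to recover every similarity among 99% of the points to within $n^{-b}$. With noise or finite smoothness, its error is optimal up to an arbitrarily small power of $n$. The guarantees pass to Laplacian eigenmaps in every embedding dimension. For analytic kernels on a closed $d$-dimensional manifold, we also find the sharp threshold for recovering the whole matrix, which is $\log n+d\log\log n$ measurements per point. Above it, a polynomial-time algorithm succeeds without knowing the kernel. Below it, knowing the kernel does not suffice.

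## I. Introduction and Motivation

For objects such as speech segments or graphs, computing all pairwise similarities can cost far more than embedding them. Levin and Lyzinski [1] proposed measuring a random subset, and showed that Laplacian eigenmaps [2] is stable under this occlusion and under noise. The question behind their work is how many measurements a good representation requires.

Their analysis, like later spectral analyses, treats a missing entry as noise. With $D$ measurements per point, this leaves an error bound of order at least $D^{-1/2}$, even if every measurement is exact. We show that the assumption which justifies manifold learning also makes this loss avoidable. The kernel and the positions of the points can be learned together, each correcting the other, while $D$ stays bounded.

### A. Problem Description

Let $\mathcal X$ be a compact connected smooth Riemannian manifold of dimension $d$, with distance $\rho$. Boundary and corners are allowed, in which case functions are extended to a slightly larger manifold. Draw $x_1,\dots,x_n$ independently from a law $\mu$ whose density is bounded above and away from zero.

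Let $\kappa:\mathcal X^2\to[0,1]$ be symmetric and of class $C^\beta$, for an integer $\beta\ge2$. We assume that
$$\|\kappa(x,\cdot)-\kappa(x',\cdot)\|_{L^2(\mu)}\ge c_0\,\rho(x,x')\tag{1}$$
for some $c_0>0$. Our target is the matrix $\mathscr K_{ij}=\kappa(x_i,x_j)$.

*Remark 1.* By compactness, (1) says that $x\mapsto\kappa(x,\cdot)$ is injective with injective differential. It holds whenever finitely many eigenfunctions of the population Laplacian, with nonzero eigenvalues, embed $\mathcal X$, since each is a Lipschitz function of $\kappa(x,\cdot)$. It also holds for the Gaussian kernel on any compact submanifold of Euclidean space, including the swiss roll of [1]. Indeed, that kernel equals $1$ only on the diagonal, where its mixed Hessian is nondegenerate. We require neither positive definiteness nor any functional form.

### B. Our Model

Following [1], we observe a symmetric mask $A$ with zero diagonal, and
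$$Y_{ij}=A_{ij}K_{ij},\qquad K_{ij}=\mathscr K_{ij}+\xi_{ij}\in[0,1].\tag{2}$$
The $A_{ij}$, $i<j$, are independent Bernoulli$(p)$ variables, independent of everything else. Given the positions, the errors $\xi_{ij}=\xi_{ji}$ are independent, with laws depending only on $(x_i,x_j)$. They have mean zero and satisfy $|\xi_{ij}|\le\sigma\le1$. Thus $\sigma=1$ allows arbitrary unbiased measurements in $[0,1]$, and $\sigma=0$ is pure occlusion. We call $i$ and $j$ *neighbors* if $A_{ij}=1$.

### C. Laplacian Eigenmaps

For a nonnegative symmetric matrix $W$ with diagonal matrix of row sums $\mathscr D$, put $\mathscr L(W)=\mathscr D^{-1/2}W\mathscr D^{-1/2}$. Order its eigenvalues as $\lambda_1\ge\lambda_2\ge\cdots$. The $k$-dimensional embedding is the matrix of orthonormal eigenvectors for $\lambda_2,\dots,\lambda_{k+1}$. Its eigengap is $\gamma_k=\min(\lambda_1-\lambda_2,\lambda_{k+1}-\lambda_{k+2})$.

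### D. Notation

We write $\|W\|$ for the spectral norm, $W_V$ for the restriction to $V\times V$ (padded with zeros when needed), $\circ$ for the entrywise product, and $J$ for the all-ones matrix. Fix $\eta\in(0,1/2)$ and set
$$M=n^{2-\eta}p,\qquad \Delta=\frac{\sigma}{\sqrt{np}}+\Big(\frac{\sigma^2}{M}\Big)^{\frac{\beta}{2\beta+2d}}+M^{-\frac{\beta}{2d}}.\tag{3}$$

Constants $C,c>0$ may change from line to line. They may depend on $\mathcal X,\mu,\kappa,\beta,\eta$, but never on $n,p,\sigma$. We take $n$ sufficiently large. The abbreviation *w.o.p.* means with probability $1-O(n^{-10})$.

Our algorithms are randomized. They receive $A,Y,p,\sigma$ and a fixed finite list of tuning constants. They have no other access to $\mathcal X$, $\mu$ or $\kappa$.

### E. Roadmap

Section II reviews earlier work. Section III states the results, Section IV gives the algorithm, and Section V discusses consequences and limitations. The longer proofs are in the appendices.

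## II. Related Work

### A. Manifold Learning

The theorem of [1] compares the embeddings of $Y+rJ$ and $p\mathscr K+rJ$, with error of order $\sqrt{\log n}/(r\sqrt n)$ divided by the eigengap. Taking $r\ll p$ to approach the clean embedding requires $np\gg\sqrt{n\log n}$. Conditions like (1) are used in [3] to relate spectral embeddings to latent geometry. Manifolds are reconstructed from noisy distances in [4], [5], using a growing number of measurements per point.

The threshold $\log n+d\log\log n$ is known for generic global rigidity in $\mathbb R^d$ [6]; see [7] for arbitrary points on a line. Those results concern uniqueness given Euclidean distances. Theorem 2 below reaches this threshold in polynomial time for an unknown kernel on an unknown manifold.

### B. Matrix Completion and Data Imputation

Exact low-rank completion [8], [9], including recent order-optimal versions [10], needs a number of entries per row at least proportional to the rank. Approximating a $C^\beta$ kernel to accuracy $t$ can require rank of order $t^{-d/\beta}$. At the accuracy we obtain from boundedly many entries per row, this is nearly $\sqrt n$. High-rank completion has been studied for columns lying on an algebraic variety [11].

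For general smooth kernels, the standard method is singular value thresholding [12]. In the closely related graphon model, Xu [13] proves mean squared error $O((np)^{-2\beta/(2\beta+d)})$, and $O(\log^d(np)/(np))$ for analytic kernels, when $np\gtrsim\log n$. Iterative collaborative filtering [14] needs $np\to\infty$ for consistency. The nearest-neighbor bound of [15] needs $np\gg\sqrt n$. To our knowledge, no earlier guarantee gives vanishing error for such matrices at bounded $np$.

Xu asks whether the minimax graphon rate [16] can be reached in polynomial time, and [17] gives evidence that in general it cannot. In model (2), Theorem 1 and Proposition 1 show that under (1) there is no such gap in the exponent.

### C. Matrix Concentration and Other Tools

We use the following case of [18, Thm. 2.1]. Let $G$ be the adjacency matrix of a graph on $n$ vertices with independent edges of probabilities $p_{ij}$, and let $D=n\max p_{ij}$. With probability at least $1-n^{-20}$, deleting the edges at any set of at most $10n/D$ vertices leaves a matrix $G'$ with
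$$\|G'-\mathbb EG\|\le C(\sqrt D+\sqrt{D'}),$$
where $D'$ is the maximum degree of $G'$.

Several ingredients have familiar sources. Landmark coordinates appear in [19], and pruning a sparse graph to a core appears in [20]. Repeated correction by sampled residuals underlies the golfing scheme [9], which spends fresh samples in each round. We also use the median-of-means device, and a dimension count in the style of [21].

## III. Main Results

**Theorem 1.** *There are a constant $D_0$ and a polynomial-time algorithm with the following property. If $np\ge D_0$, it returns $U\subset[n]$ and a symmetric matrix $\widehat K$ with entries in $[0,1]$ such that, with probability at least $1-n^{-5}$,*
$$|U|\ge(1-e^{-cnp})n,\qquad \frac1n\|(\widehat K-\mathscr K)_U\|_F\le C\Delta,\qquad \max_{i,j\in U}|\widehat K_{ij}-\mathscr K_{ij}|\le n^\eta\Delta.$$

*Remark 2.* For $\sigma=0$ and $np=D_0$, the mean squared error on $U$ is $O(n^{-(1-\eta)\beta/d})$. If $\kappa$ is $C^\infty$, any fixed accuracy $n^{-b}$ therefore costs only $O(n)$ random entries. For $\sigma=1$ and $(1-\eta)\beta\ge d$, the mean squared error is $O(1/(np))$. Some points must be excluded, because a fraction $(1-p)^{n-1}$ are expected to have no measurement. Once $np\ge C\log n$, we have $U=[n]$.

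**Corollary 1.** *Suppose that $\tau=\frac12\min_x\int\kappa(x,y)\,d\mu(y)>0$ and that $D_0$ is large enough. Form the Laplacian of $\widehat K_U$ after raising any row sum below $\tau n$ to $\tau n$. Let $\widehat X_k$ be its $k$-dimensional embedding, and let $X_k$ and $\gamma_k$ be the embedding and eigengap of $\mathscr K_U$. With probability $1-O(n^{-5})$, for every $k$ with $\gamma_k>0$ there is an orthogonal matrix $O$ with*
$$\|\widehat X_k-X_kO\|_F\le C\Delta/\gamma_k.$$
*The same holds for all $n$ points, with $\Delta+e^{-cnp}$ in place of $\Delta$.*

*Proof.* The row sums of $\mathscr K_U$ are at least $\tau n$, by Hoeffding's inequality and the bound on $|U|$. The function $(a,b,b')\mapsto a/\sqrt{bb'}$ is Lipschitz on $[0,1]\times[\tau,1]^2$. The error in a row sum, divided by $n$, is at most the root mean square error of that row. Hence the two Laplacians differ by at most $C\Delta$ in Frobenius norm.

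The Davis–Kahan theorem in the form [22, Thm. 2] bounds the aligned eigenvector error by $2^{3/2}/\gamma_k$ times this difference. For the last claim, fill the excluded rows and columns with zeros. ∎

Our second result determines when no point need be excluded.

**Theorem 2.** *Let $\mathcal X$ be real analytic without boundary, let $\kappa$ be real analytic, and let $\sigma=0$. Write $np=\log n+d\log\log n+\omega_n$.*

*(a) If $\omega_n\to\infty$, then for every fixed $b$ a polynomial-time algorithm achieves $\max_{i,j}|\widehat K_{ij}-\mathscr K_{ij}|\le n^{-b}$ with probability tending to one. For large enough $b$, it also ranks all $\binom n2$ similarities correctly.*

*(b) If $\omega_n\to-\infty$, then every estimator, even one given $\mathcal X$, $\mu$ and $\kappa$, has maximum error at least $c$ with probability at least $c$.*

Both upper bounds rest on the following statement, proved in Appendix A. It says that a training set yields a coordinate system, a model of the kernel in those coordinates, and a rule for placing new points.

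**Theorem 3.** *Let $np\ge D_0$ and $q=\lceil100/\eta\rceil+d+1$. Run the procedure of Section IV on $2n$ training points. With probability at least $1-n^{-9}$, it returns a $C$-Lipschitz function $f$ and a placement rule, and there is a map $\Phi:\mathcal X\to[0,1]^r$ with $r\le C$, such that the following hold.*

*(a) $\sup_{x,y}|\kappa(x,y)-f(\Phi(x),\Phi(y))|\le C\Delta$.*

*(b) Given the training data, the rule treats outside points independently, using only their measurements against training points. It places a point $i$ with probability at least $1-e^{-cnp}$, independently of $x_i$. The resulting coordinates $w_i$ satisfy*
$$\mathbb E\big[|w_i-\Phi(x_i)|^q\mid x_i,\ i\text{ placed}\big]\le(C\Delta)^q.$$

*Proof of Theorem 1.* Split the points into $2d+3$ nearly equal groups and train on each. This changes $np$ and $\Delta$ by constant factors. Let $U$ consist of the points placed by every group that does not contain them.

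For one group, the number of unplaced points is dominated by $\mathrm{Bin}(n,\pi)$ with $\pi=e^{-cnp}$. Apply $\mathbb P(\mathrm{Bin}(n,\pi)\ge k)\le(en\pi/k)^k$ with $k=\lfloor n\pi^{1/20}\rfloor+1$. The result is $O(n^{-7})$, as one sees by treating $\pi\le n^{-8}$ and $\pi>n^{-8}$ separately. This gives the bound on $|U|$.

For $i,j\in U$, choose a group containing neither and output $f(w_i,w_j)$, symmetrized and clipped to $[0,1]$. The error is at most $C(\Delta+|e_i|+|e_j|)$, where $e_i=w_i-\Phi(x_i)$. By Markov's inequality, w.o.p. $\max|e_i|\le Cn^{\eta/4}\Delta$. Bernstein's inequality for the variables truncated at this level gives $\sum|e_i|^2\le Cn\Delta^2$ w.o.p. ∎

Standard testing arguments, given in Appendix C, show that (3) can be improved at most by removing $\eta$.

**Proposition 1.** *Let $1/n\le p\le1/2$, and let $\Delta_0$ be (3) with $\eta=0$. There are a noise law obeying (2) and a prior on kernels, satisfying our assumptions with uniform constants, under which every estimator of any given off-diagonal entry errs by at least $c\Delta_0$ with probability at least $c$.*

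## IV. The Algorithm

Divide the $2n$ training points into a *pool* $P$ and a *reserve*, each of size $n$. Put $D=np$.

The constants $\varepsilon_1,c_1,C_1,C_2,L_1$ below are fixed in Appendix A. After them we choose, in order: $\varepsilon$ small; $\alpha=c\varepsilon^d$ and $\delta_0=\varepsilon/10$; $\theta$ small; $k$ and $B$ large; and $D_0$ large. In particular, $B\Delta\le\delta_0$. Since $\Delta\ge n^{-\beta}$, numerical errors of size $n^{-\beta-1}$ are negligible, and we omit them.

### A. Landmarks

Let $V$ be the set of pool points with at most $20D$ neighbors in $P$. Let $\widetilde K$ be the best rank-$k$ approximation of $p^{-1}Y_V$, clipped to $[0,1]$. Let $\tilde\rho(i,j)$ be the root mean square distance between its rows $i$ and $j$.

Put $n_0=\lceil\alpha n\rceil$ and $D_1=pn_0$. Call $i\in V$ *dense* if at least $n_0$ points of $V$ lie within $\tilde\rho$-distance $\varepsilon$ of it. Choose a maximal $\varepsilon_1$-separated set of dense points. For each, select $n_0$ points of $V$ within distance $\varepsilon$. This gives disjoint clusters $\Lambda_1,\dots,\Lambda_r$, with union $\Lambda$.

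For $S\subset\Lambda$, write $S_s=S\cap\Lambda_s$. Call $S$ *admissible* if every $|S_s|\ge n_0/2$. Such a set defines coordinates
$$\Phi_S(x)=\Big(\operatorname*{avg}_{j\in S_s}\kappa(x,x_j)\Big)_{s\le r}.\tag{4}$$

The algorithm maintains a *state* $(S,w,f)$. Here $w_j$ estimates $\Phi_S(x_j)$ for $j\in S$, and $f$ estimates the kernel in these coordinates. Initially $S=\Lambda$ and $w_j=(\operatorname{avg}_{l\in\Lambda_s}\widetilde K_{jl})_s$. Let $b_s$ be the average of these initial $w_j$ over $\Lambda_s$.

### B. Pruning

Delete each $j\in S_s$ with $|w_j-b_s|>(C_1+1)\varepsilon$. Then repeatedly delete any point with fewer than $D_1/2$ remaining neighbors in some cluster. Call the result $S'$.

### C. Placement

Let $i$ be a point with lists $N_s$ of neighbors in $S'_s$. For $R\in\{S,S'\}$ and $u\in\mathbb R^r$, define
$$\Psi^R_s(u)=\operatorname*{avg}_{j\in N_s}\big[K_{ij}-f(u,w_j)\big]+\operatorname*{avg}_{l\in R_s}f(u,w_l).\tag{5}$$
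Find the fixed point $u$ of $\Psi^S$ by iteration. Return $w_i'=\Psi^{S'}(u)$, clipped to $[0,1]^r$.

The second average in (5) predicts the coordinate (4), and the first corrects the prediction. Only residuals are sampled, so the error due to occlusion shrinks with the current error. Passing from $S$ to $S'$ changes the coordinate system, so that deleted points leave no permanent error.

For $i\in S'$, the lists contain all its neighbors in $S'$.

A point outside the pool is placed only if it has at least $D_1/4$ neighbors in every $S'_s$. For each $s$, draw $(2q+1)\ell$ independent uniform elements of $S'_s$, where $\ell=\lfloor D_1/(8q+4)\rfloor$. Keep their pattern of repetitions, but replace the distinct values by distinct, randomly chosen neighbors. Given its size, the set of neighbors is uniformly random, so the resulting sequence is again independent and uniform. Cut it into $2q+1$ lists of length $\ell$, apply (5) to each of the $2q+1$ sets of lists, and return the coordinatewise median.

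### D. Fitting

Let $\mathcal F$ be the following polytope of trigonometric polynomials on $\mathbb R^{2r}$. They have period $4$ and degree at most $n^{\beta+1}$ in each variable. Their derivatives of order at most $\beta$ are bounded by $L_1$ on a grid of mesh $cn^{-\beta-1}$.

By Bernstein's derivative inequality, these derivatives are bounded by $2L_1$ everywhere. By Fejér approximation, every $4$-periodic function with such derivatives bounded by $L_1$ is within $n^{-\beta}$ of a member of $\mathcal F$.

To *fit at level $v$* from $N$ placed reserve points, put $h=v^{1/\beta}$ and divide coordinate space into cubes of side $h$. A cube is *heavy* if it contains at least $c_1Nh^d$ of the $w_i'$. For heavy cubes $Q,Q'$, let $\Omega_{QQ'}$ be the set of measured pairs with $w_i'\in Q$ and $w_j'\in Q'$. Return a minimizer $f'\in\mathcal F$ of
$$\max_{Q,Q'\text{ heavy}}\Big|\operatorname*{avg}_{(i,j)\in\Omega_{QQ'}}\big[K_{ij}-f'(w_i',w_j')\big]\Big|.\tag{6}$$
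This is a linear program of polynomial size.

### E. Schedule

Split the reserve into $O(\log n)$ nearly equal batches, one for each fit. To obtain the initial $f$, place the first batch using $f=0$ and $S=S'=\Lambda$, and fit at level $C_2\varepsilon\delta_0$.

For $\delta=\delta_0,\delta_0/2,\dots$, while $\delta\ge B\Delta$:

1. Prune $S$ to $S'$.
2. Place the points of $S'$ and a new reserve batch.
3. Fit $f'$ on that batch at level $C_2\varepsilon\delta$.
4. Replace the state by $(S',w',f')$.

Return the last $f'$ and the rule used to place the last batch. The measurements within the pool are reused in every round, which is what allows $D$ to stay bounded.

## V. Discussion

### A. Adaptive Techniques

The authors of [1] suggest choosing entries adaptively. Someone who chooses the pairs can compare every point with a few common landmarks, which uniform occlusion does not provide. Theorem 1 shows that uniform occlusion nevertheless needs only $O(n)$ exact measurements. No design can place most points with $o(n)$, since most would then never be measured.

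### B. Graph Construction

Constructing the $k$-nearest-neighbor graph was also left open in [1]. In the setting of Theorem 2(a), this graph is recovered exactly for every $k$, although only a fraction $p$ of its edges are expected to be measured. The original procedure of [2] can then be run on the correct graph.

### C. Limitations

The kernel is fixed, and $D_0$ depends on it, including on its bandwidth. The running time is a polynomial of high degree, the tuning constants are not chosen from the data, and we report no experiments. Smoothness is needed for our proof, so we make no claim about nonsmooth similarities such as dynamic time warping.

## Appendix A: Proof of Theorem 3

In this appendix, $C$ and $c$ do not depend on $\varepsilon$ or on the constants chosen after it. We write $C_\varepsilon$ when dependence on $\varepsilon$ is allowed. Let $L$ be a Lipschitz constant for $\kappa$ that also satisfies
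$$|\kappa(x,y)-\kappa(x',y)-\kappa(x,y')+\kappa(x',y')|\le L\rho(x,x')\rho(y,y').\tag{7}$$
Members of $\mathcal F$ satisfy the analogous inequality, because $\beta\ge2$.

We use two classical facts about a bounded set in $C^\beta(\mathcal X^2)$. Its covering number at radius $t$ in the uniform norm is at most $\exp(Ct^{-2d/\beta})$ [23]. Its members obey the Landau–Kolmogorov inequality
$$\|\nabla H\|_\infty\le C\|H\|_\infty^{1-1/\beta}.\tag{8}$$

The first lemma contains all that we need about the reused measurements. Its bounds are uniform, so they apply to states computed from those measurements.

**Lemma 1.** *W.o.p., $|P\setminus V|\le n/D$ and*
$$\|(A-pJ)_V\|+\|(Y-p\mathscr K)_V\|\le C\sqrt D,\qquad\|(A\circ\xi)_V\|\le C\sigma\sqrt D.\tag{9}$$
*Moreover, w.o.p.*
$$\sum_{i\in P}\Big|\sum_{j\in I}(A_{ij}-p)H(x_i,x_j)\Big|\le2\theta\delta nD\tag{10}$$
*for every $I\subset P$, every $\delta$ in the schedule, and every $H$ in a fixed $C^\beta$ ball with $\|H\|_\infty\le\delta$.*

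*Proof.* Condition on the positions. If $|P\setminus V|>n/D$, some set of $m=\lceil n/D\rceil$ points meets more than $10Dm$ edges. Chernoff's bound and a union bound give this probability at most $2^n(e/10)^{10n}$.

Let $W$ be symmetric with independent entries above the diagonal and $0\le W\le A$ entrywise. Write $W=\int_0^1\mathbf 1[W>t]\,dt$. Apply the result in Section II-C to each level graph, deleting $P\setminus V$. Two extra vertices joined with probability $p$ make the largest edge probability equal to $p$.

By Markov's inequality, w.o.p. the levels at which the bound fails have measure at most $1/n$, and they contribute at most $1$. Thus $\|(W-\mathbb EW)_V\|\le C\sqrt D$. Taking $W=A$, $W=Y$ and, if $\sigma>0$, $W=A\circ(\sigma J+\xi)/(2\sigma)$ proves (9).

For fixed $H,I,I'$, Bernstein's inequality bounds the absolute value of the centered sum over $I'\times I$ by $\theta\delta nD/2$, except with probability $2e^{-c\theta^2nD}$. There are $4^n$ pairs of sets. Since $\delta\ge M^{-\beta/(2d)}$, a $\theta\delta/10$-net of the functions has logarithmic size at most $C\theta^{-2d/\beta}M=o(nD)$. A union bound therefore applies when $D_0$ is large.

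W.o.p. $\sum_{i,j\in P}A_{ij}\le2nD$, so the net error and the diagonal add less than $\theta\delta nD/2$. Splitting the rows by sign gives (10). ∎

For a family $a$ indexed by a subset of $\Lambda$, write $\|a\|_*^2=n_0^{-1}\sum_j|a_j|^2$.

**Lemma 2.** *Take $\varepsilon_1=c_0^2/(8L)$. W.o.p., $r\le C$, and there are $y_1,\dots,y_r\in\mathcal X$ and a set of at most $\theta n$ bad pool points such that:*

1. *every $y\in\mathcal X$ is within $c_0/(4L)$ of some $y_s$;*
2. *$\rho(x_j,y_s)\le C\varepsilon$ for every good $j\in\Lambda_s$;*
3. *the initial errors $e_j=w_j-\Phi_\Lambda(x_j)$ satisfy $\|e\|_*\le\theta^2/\alpha\le\delta_0$.*

*Proof.* Rounding the positions to a $t$-net gives a matrix $\mathscr K^\circ$ of rank at most $k=\lceil Ct^{-d}\rceil$ with $a_0:=\|(\mathscr K^\circ-\mathscr K)_V\|_F\le Ctn$. Let $a=\|\widetilde K-\mathscr K_V\|_F$ before clipping. Optimality of $\widetilde K$ gives
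$$a^2\le a_0^2+2\sqrt{2k}\,\|p^{-1}Y_V-\mathscr K_V\|\,(a+a_0).$$
By Lemma 1, it follows that $\|\widetilde K-\mathscr K_P\|_F\le Cn(t+\sqrt{k/D})$. Choose $t$, and then $D_0$, to make this at most $\theta^2n$. Jensen's inequality gives item 3.

Call a point *good* if it lies in $V$ and its row has root mean square error at most $\theta$. At most $\theta^2n+n/D\le\theta n$ points are bad.

By Hoeffding's inequality on a finite net, w.o.p. the empirical distances between rows of $\mathscr K_P$ are within $\theta$ of the distances in (1). Likewise, every ball of radius $\varepsilon/(2L)$ contains at least $2\alpha n$ pool points. Hence, for good $i,j$,
$$c_0\rho(x_i,x_j)-3\theta\le\tilde\rho(i,j)\le L\rho(x_i,x_j)+2\theta,$$
and every good point is dense.

Let $y_s$ be the position of a good member of $\Lambda_s$. The lower bound gives item 2. The upper bound shows that the $y_s$ are $\varepsilon_1/(2L)$-separated, so $r\le C$. Finally, every $y$ is within $\varepsilon/(2L)$ of a good point, which is within $\tilde\rho$-distance $\varepsilon_1$ of a chosen center. Thus $\rho(y,y_s)\le\varepsilon_1/c_0+C\varepsilon$ for some $s$, proving item 1. ∎

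From now on we work on the events of Lemmas 1 and 2.

**Lemma 3.** *For every admissible $S$, the map $\Phi=\Phi_S$ has $C^\beta$ norm at most $C$, and*
$$|\Phi(x)-\Phi(x')|\ge\tfrac12c_0\rho(x,x').$$
*Some $f_*\in\mathcal F$ satisfies $|\kappa(x,y)-f_*(\Phi(x),\Phi(y))|\le n^{-\beta}$ everywhere. Also, $|\Phi(x_j)-b_s|\le C_1\varepsilon$ for every good $j\in\Lambda_s$.*

*Proof.* The norm bound is immediate from (4). Lemma 2 gives
$$\operatorname*{avg}_{j\in S_s}\rho(x_j,y_s)\le C\varepsilon+C\theta/\alpha\le C\varepsilon.$$
Hence every admissible $\Phi$ is uniformly within $C\varepsilon$ of the map $x\mapsto(\kappa(x,y_s))_s$. With items 2 and 3 of that lemma, this proves the last claim.

Given $x,x'$, use (1) to choose $y$ with $|\kappa(x,y)-\kappa(x',y)|\ge c_0\rho(x,x')$. For some $s$, we have $\operatorname{avg}_{j\in S_s}\rho(y,x_j)\le c_0/(2L)$. Averaging (7) proves the lower bound.

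Compose $\Phi$ with the orthogonal projection onto its tangent space at a point, and apply the inverse function theorem. This gives a map $\pi_a$ of bounded $C^\beta$ norm on a ball of fixed radius about the image of that point. By the global lower bound, $\pi_a(\Phi(x))=x$ whenever $\Phi(x)$ is in the ball.

Take boundedly many such balls, with smooth cutoffs $\chi_a\ge0$ of bounded norm whose sum is at most $1$ and equals $1$ on $\Phi(\mathcal X)$. Then
$$F(u,u')=\sum_{a,a'}\chi_a(u)\chi_{a'}(u')\,\kappa(\pi_a(u),\pi_{a'}(u'))$$
represents $\kappa$ exactly and has $C^\beta$ norm at most a constant $L_1$. Extend it periodically and approximate it in $\mathcal F$. ∎

For a state $(S,w,f)$, put
$$e_j=w_j-\Phi_S(x_j),\qquad H(x,y)=\kappa(x,y)-f(\Phi_S(x),\Phi_S(y)).$$
Call the state *$\delta$-accurate* if $S$ is admissible, $\|e\|_*\le\delta$ and $\|H\|_\infty\le\delta$. The function $H$ always lies in a fixed $C^\beta$ ball.

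**Lemma 4.** *If every state so far was accurate at its scheduled level, then $S'$ is admissible.*

*Proof.* By Lemma 3, a point deleted for its distance from $b_s$ is bad or has $|e_j|>\varepsilon$. Over all rounds there are at most
$$\theta n+n_0\sum_{t\ge0}4^{-t}\delta_0^2/\varepsilon^2\le n_0/8$$
such deletions.

Suppose the total number of deletions for lack of neighbors reaches $\lceil n_0/8\rceil$. Let $T$ be the set of all points deleted up to that moment, so that $|T|\le n_0/3$. Each of these $\lceil n_0/8\rceil$ points has fewer than $D_1/2$ neighbors in some $\Lambda_s\setminus T$, although $p|\Lambda_s\setminus T|\ge2D_1/3$. By (9),
$$\frac{n_0}8\Big(\frac{D_1}6\Big)^2\le\sum_s\big|(A-pJ)_V\mathbf 1_{\Lambda_s\setminus T}\big|^2\le CDn_0.$$
Since $D_1\ge\alpha D$, this is impossible for large $D_0$. Thus at most $n_0/3$ points have been deleted. ∎

In Lemmas 5–7, the state is $\delta$-accurate with $B\Delta\le\delta\le\delta_0$, and $S'$ is admissible. For a point $i$ with lists $N_s$, define
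$$E_{ij}=\kappa(x_i,x_j)-f(\Phi_S(x_i),w_j),\qquad Z_{is}=\operatorname*{avg}_{j\in N_s}(E_{ij}+\xi_{ij})-\operatorname*{avg}_{l\in S'_s}E_{il}.$$
Since $|E_{ij}|\le\delta+C|e_j|$, the root mean square of $E_{ij}$ over $j\in S_s$, or over $j\in S'_s$, is at most $C\delta$.

**Lemma 5.** *The map $\Psi^S$ is a contraction, and the estimate obtained from (5) satisfies*
$$|w_i'-\Phi_{S'}(x_i)|\le2|Z_i|+C\varepsilon\delta.$$

*Proof.* Replacing $f(u,\cdot)$ by $f(u,\cdot)-f(u,b_s)$ leaves (5) unchanged. The function $u\mapsto f(u,w)-f(u,b_s)$ is $C|w-b_s|$-Lipschitz. Pruning ensures that $|w_j-b_s|\le C\varepsilon$ on $S'_s$. On $S_s$, the average of $|w_j-b_s|$ is at most $C_1\varepsilon+C\theta/\alpha+C\delta\le C\varepsilon$. Both maps in (5) are therefore $C\varepsilon$-Lipschitz, and $C\varepsilon\le1/2$.

At $z=\Phi_S(x_i)$, substitution gives
$$\Psi^{S'}(z)=\Phi_{S'}(x_i)+Z_i,\qquad|\Psi^S(z)-z|\le|Z_i|+C\delta.$$
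So the fixed point satisfies $|u-z|\le2|Z_i|+C\delta$. The Lipschitz bound for $\Psi^{S'}$ finishes the proof, since clipping cannot increase the error. ∎

**Lemma 6.** *The new errors $e_i'=w_i'-\Phi_{S'}(x_i)$, $i\in S'$, satisfy $\|e'\|_*\le C\varepsilon\delta$.*

*Proof.* Write $E_{ij}=H(x_i,x_j)+g_j(x_i)$, where
$$g_j(x)=f(\Phi_S(x),\Phi_S(x_j))-f(\Phi_S(x),w_j).$$
Both the supremum of $|g_j|$ and its Lipschitz constant are at most $C|e_j|$.

Fix $s$. The deviations of $E_{ij}$ from its average over $S'_s$ sum to zero, and $|N_s|\ge D_1/2$. With all sums taken over $j\in S'_s$, we obtain
$$\begin{aligned}\tfrac12D_1|Z_{is}|\le{}&\Big|\sum(A_{ij}-p)H(x_i,x_j)\Big|+\Big|\sum(A_{ij}-p)g_j(x_i)\Big|\\&+C\delta\Big|\sum(A_{ij}-p)\Big|+\Big|\sum A_{ij}\xi_{ij}\Big|.\end{aligned}$$
We bound the norm $\|\cdot\|_*$ of each term as $i$ ranges over $S'$.

The first term is at most $21D\delta$ for each $i$, and (10) bounds its sum over $i$. Its norm is therefore at most $C\sqrt{\theta/\alpha}\,D\delta$.

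In the second term, replace $x_i$ by the nearest point of an $\varepsilon$-net of $\mathcal X$. Applying (9) once for each net point bounds the resulting norm by $C\varepsilon^{-d/2}\sqrt D\,\delta$. The replacement changes row $i$ by at most $C\varepsilon\sum(A_{ij}+p)|e_j|$. This has norm at most $C\varepsilon D_1\delta$, because
$$\|(A+pJ)_{S'}\|\le2p|S'|+C\sqrt D\le CD_1.$$

By (9), the last two terms have norm at most $C\sqrt D(\delta+\sigma)$. Since $\sigma/\sqrt D\le\delta/B$, we conclude that
$$\|Z\|_*\le C\varepsilon\delta+C_\varepsilon\big(\sqrt\theta+D^{-1/2}+B^{-1}\big)\delta.$$
The choice of $\theta$, $B$ and $D_0$ makes this at most $C\varepsilon\delta$. Now apply Lemma 5. ∎

**Lemma 7.** *A previously unused point $i$ outside the pool is placed with probability at least $1-re^{-D_1/16}$, independently of $x_i$. Given $x_i$ and placement,*
$$\mathbb E|w_i'-\Phi_{S'}(x_i)|^q\le(C_2\varepsilon\delta)^q.$$
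*The same holds for the initial batch, with $\delta=\delta_0$.*

*Proof.* Placement depends only on the mask, and its probability follows from Chernoff's bound.

Condition also on the whole row $(\xi_{ij})_{j\in P}$, and put $\bar\xi_s=\operatorname{avg}_{j\in S'_s}\xi_{ij}$. The lists are independent uniform samples. So $Z_{is}$ has mean $\bar\xi_s$ and variance at most $C(\delta^2+\sigma^2)/\ell\le\varepsilon^2\delta^2$. By Lemma 5, each of the $2q+1$ independent estimates has mean squared error at most $v_1^2=C(\varepsilon^2\delta^2+|\bar\xi|^2)$.

A coordinate of the median errs by more than $tv_1$ only if at least $q+1$ estimates do. This has probability at most $2^{2q+1}t^{-2q-2}$. Hence the $q$th moment of the error is at most $Cv_1^q$. Finally, Hoeffding's inequality gives $\mathbb E|\bar\xi|^q\le C(\sigma^2/n_0)^{q/2}\le C(\varepsilon\delta)^q$.

For the initial batch, (5) is a plain average of the $K_{ij}$. Its conditional bias is $\bar\xi_s$ and its variance is at most $1/\ell\le\varepsilon^2\delta_0^2$, so the same argument applies. ∎

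**Lemma 8.** *Let $\Phi$ come from an admissible set, and let $\Delta\le v\le1$. Suppose that $N\ge cn/\log n$ independent points have positions distributed as $\mu$, and errors $e_i=w_i'-\Phi(x_i)$ with $\mathbb E[|e_i|^q\mid x_i]\le v^q$. Suppose the measurements among them are unused. Then w.o.p. fitting at level $v$ gives*
$$\sup_{x,y}|\kappa(x,y)-f'(\Phi(x),\Phi(y))|\le Cv.$$

*Proof.* Since $h^\beta=v\ge\Delta$, definition (3) gives
$$n^2ph^{2d}\ge n^\eta\max(1,\sigma^2/v^2),\qquad nh^d\ge n^{\eta/2}.\tag{11}$$
There are polynomially many cubes. We claim that the following four properties hold w.o.p.

(i) *$\max|e_i|\le n^{\eta/4}v$.* This is Markov's inequality.

(ii) *Every cube has $\sum_{w_i'\in Q}|e_i|\le CNh^dv$.* If $w_i'\in Q$ and $|e_i|\le h$, then Lemma 3 confines $x_i$ to a ball of radius $Ch$. Since $v\le h^2$ and $q>d$,
$$\mathbb E\big[|e_i|\mathbf 1(w_i'\in Q)\big]\le Ch^dv+v(v/h)^{q-1}\le Ch^dv.$$
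Truncate as in (i) and apply Bernstein's inequality, using (11).

(iii) *Every $\Phi(x)$ is within $Ch$ of a heavy cube.* For each $x$ in an $h$-net, Chernoff's bound gives at least $cNh^d$ points with $\rho(x_i,x)\le h$ and $|e_i|\le2h$. They occupy boundedly many cubes. One of these is heavy if $c_1$ is small enough.

(iv) *For heavy $Q,Q'$, the averages of $|e_i|+|e_j|$ and of $\xi_{ij}$ over $\Omega_{QQ'}$ are at most $Cv$ in absolute value.* Condition on all $(x_i,w_i')$. By (11), the expected size $m$ of $\Omega_{QQ'}$ is at least $n^{\eta/2}\max(1,\sigma^2/v^2)$. Chernoff's bound gives $|\Omega_{QQ'}|\ge m/2$. By (ii), the sum of $|e_i|+|e_j|$ has mean at most $Cvm$, and by (i) and Bernstein's inequality the sum itself is at most $Cvm$. Hoeffding's inequality bounds the noise average by $C\sigma\sqrt{(\log n)/m}\le v$.

For any member of $\mathcal F$, replacing $w_i',w_j'$ by $\Phi(x_i),\Phi(x_j)$ changes its value by at most $C(|e_i|+|e_j|)$. By (iv), the function $f_*$ of Lemma 3 makes (6) at most $Cv$. So does the minimizer $f'$. Put $H'(x,y)=\kappa(x,y)-f'(\Phi(x),\Phi(y))$. Using (iv) again,
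$$\Big|\operatorname*{avg}_{(i,j)\in\Omega_{QQ'}}H'(x_i,x_j)\Big|\le Cv$$
for all heavy $Q,Q'$.

Given $x,y$, choose $Q,Q'$ by (iii). If $w_i'\in Q$, then $\rho(x_i,x)\le C(h+|e_i|)$, and similarly for $Q'$ and $y$. The average distance from $(x_i,x_j)$ to $(x,y)$ is thus at most $Ch$. By (8),
$$\|H'\|_\infty\le Cv+Ch\|H'\|_\infty^{1-1/\beta}.$$
This forces $\|H'\|_\infty\le C\max(v,h^\beta)=Cv$. ∎

*Proof of Theorem 3.* Each reserve batch is fresh when it is used, and w.o.p. at least half of it is placed. Lemmas 2, 7 and 8 make the initial state $\delta_0$-accurate. Inductively, Lemmas 4, 6, 7 and 8 turn a $\delta$-accurate state into a $C\varepsilon\delta$-accurate one. The constant $C$ does not depend on $\varepsilon$, so we may assume $C\varepsilon\le1/2$.

There are $O(\log n)$ rounds, and the last has $\delta<2B\Delta$. Take $\Phi=\Phi_{S'}$ from that round. Lemma 8 gives (a), and Lemma 7 gives (b). ∎

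## Appendix B: Proof of Theorem 2

The minimum degree of the mask is at least $d+1$ with probability tending to one if $\omega_n\to\infty$. It is at most $d$ with probability tending to one if $\omega_n\to-\infty$ [24].

We also use two facts from [25]. First, a compact subanalytic set is an analytic image of a compact manifold of the same dimension. If it has positive codimension, its $t$-neighborhood therefore has measure $O(t)$. Second, let $g_1,g_2$ be continuous subanalytic functions on a compact subanalytic set, with $g_2=0$ wherever $g_1=0$. Then $|g_1|\ge c|g_2|^\nu$ for some $\nu\ge1$. This is the Łojasiewicz inequality.

### Part (a)

By discarding measurements at random, we may assume that $\log n\le np\le2\log n$. Run the algorithm of Theorem 1 with $\eta=1/4$ and a large $\beta\ge2d$. Put $h=n^{-1/(4d)}$ and $a=h^\beta$. For every group, the kernel error and all placement errors are at most $a$, and the positions of the placed points are $h$-dense. These statements, and those below, hold with probability tending to one.

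*Step 1: every point has $d+1$ neighbors in $U$.* Fix a point $i$ and a group $G$. Condition on the neighborhood of $i$ and on a successful training on $G$. For neighbors $l\notin G$ of $i$, the mask entries between $l$ and $G\setminus\{i\}$ remain independent. These entries alone allow $l$ to be placed, except with probability $n^{-c}$. So the probability that at least $m$ such neighbors are unplaced is at most $(\deg(i)\,n^{-c})^m$.

All degrees are $O(\log n)$. Taking $m=\lceil2/c\rceil$ shows that no point has more than a constant number $m_0$ of neighbors outside $U$. The expected number of points of degree at most $m_0+d$ is polylogarithmic. Taking $m=1$ shows that none of them has any neighbor outside $U$. The minimum degree bound completes the step.

*Step 2: estimating the manifold.* Fix a group, with its $\Phi$ and $f$. Let $\mathcal F_1$ be the analogue of $\mathcal F$ in $r$ variables. Accept a point $u$ of a grid of mesh $a$ in $[0,1]^r$ if
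$$|\varphi(u)|\le C_4a\quad\text{for all }\varphi\in\mathcal F_1\text{ with }\max_{l\text{ placed}}|\varphi(w_l)|\le C_3a.$$
This is decided by linear programming.

For any such $\varphi$, inequality (8) and $h$-density give
$$\|\varphi\circ\Phi\|_\infty\le Ca+Ch\|\varphi\circ\Phi\|_\infty^{1-1/\beta},$$
and hence $\|\varphi\circ\Phi\|_\infty\le Ca$. If $C_4$ is large in terms of $C_3$, the grid point nearest to each $\Phi(x)$ is accepted.

Conversely, using the cutoffs and local inverses from Lemma 3, consider
$$\varphi_0(u)=\sum_m\chi_m(u)\,|u-\Phi(\pi_m(u))|^2+1-\sum_m\chi_m(u).$$
This function has bounded $C^\beta$ norm and vanishes on $\Phi(\mathcal X)$. Since $\mathcal X$ has no boundary, each $\pi_m$ takes values in $\mathcal X$, so $\varphi_0(u)\ge c\operatorname{dist}(u,\Phi(\mathcal X))^2$ on $[0,1]^r$. Scale $\varphi_0$ by a constant, extend it periodically, and approximate it in $\mathcal F_1$. For large $C_3$ the result is one of the test functions. Thus every accepted point is within $C\sqrt a$ of $\Phi(\mathcal X)$.

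*Step 3: $d+1$ measurements determine a point stably.* Consider the tuples $(x,x',y_1,\dots,y_{d+1})$ with $x\ne x'$ and $\kappa(x,y_m)=\kappa(x',y_m)$ for all $m$. For fixed $x\ne x'$, condition (1) and connectedness confine each $y_m$ to an analytic set of dimension at most $d-1$. These tuples therefore form a set of dimension at most
$$2d+(d+1)(d-1)=d(d+2)-1.$$

Let $\mathcal Z\subset\mathcal X^{d+2}$ be the closure of the projection that forgets $x'$. It is subanalytic and has positive codimension. By a union bound, every $(d+2)$-tuple of distinct sample points is at distance at least $n^{-d-3}$ from $\mathcal Z$.

Apply the Łojasiewicz inequality with distances taken in an analytic embedding of $\mathcal X$, which are comparable to $\rho$. We obtain
$$\max_m|\kappa(x,y_m)-\kappa(x',y_m)|\ge c\big(\rho(x,x')\min\{1,\operatorname{dist}((x,y),\mathcal Z)\}\big)^\nu.\tag{12}$$
The exponent $\nu$ does not depend on $\beta$.

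*Step 4: recovery.* Given $i$ and $j$, choose $d+1$ neighbors of each in $U$. One of the $2d+3$ groups contains none of these neighbors, and we use its coordinates. Let $u_i$ be an accepted point minimizing $\max_l|K_{il}-f(u,w_l)|$, where $l$ ranges over the chosen neighbors of $i$.

By Step 2, the minimum is at most $Ca$, and $|u_i-\Phi(x')|\le C\sqrt a$ for some $x'$. Hence $|\kappa(x_i,x_l)-\kappa(x',x_l)|\le C\sqrt a$ for each chosen $l$. By (12),
$$|u_i-\Phi(x_i)|\le Cn^{d+3}a^{1/(2\nu)}.$$
Define $u_j$ likewise and output $f(u_i,u_j)$. Since $a=n^{-\beta/(4d)}$, the error is at most $n^{-b}$ when $\beta$ is large enough.

Finally, the difference between the similarities of two distinct pairs is a nonzero analytic function of three or four sample points. Apply the two facts from [25] to its zero set. A union bound shows that all such differences exceed $n^{-C}$ in absolute value, with $C$ independent of $b$. For $b>C+1$, the ranking is correct. ∎

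### Part (b)

Choose a point of degree at most $d$, using only the mask, and call its position $x$. Reveal all other positions. Add measurements until exactly
$$\Gamma_y(x)=(\kappa(x,y_1),\dots,\kappa(x,y_d))$$
is known, and ask for one further entry $\kappa(x,y_{d+1})$. This estimation problem does not depend on $n$. It therefore suffices to show that, with positive probability, the conditional law of the answer is not a point mass.

By (1), the gradients $\nabla_x\kappa(x,y)$, $y\in\mathcal X$, span the tangent space. For a nonempty open set of $(y_1,\dots,y_d)$, the map $\Gamma_y:\mathcal X\to\mathbb R^d$ is thus a local diffeomorphism somewhere. By Sard's theorem it attains a regular value.

The manifold is closed and $\Gamma_y$ is not surjective, so its degree modulo $2$ is zero. The regular value therefore has two distinct preimages. Neighborhoods of them map diffeomorphically onto a common open set. By (1), for a nonempty open set of $y_{d+1}$, the function $\kappa(\cdot,y_{d+1})$ separates the two preimages, and hence small neighborhoods of them. Since $\mu$ has a positive density, the claim follows. ∎

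## Appendix C: Proof of Proposition 1

Fix a smooth kernel $\kappa_0$ with values in $[1/3,2/3]$ that satisfies (1), such as a shifted and rescaled Gaussian. Small $C^\beta$ perturbations preserve our assumptions.

Let the noise be $\sigma$ times a variable with density $4\cos^2(2\pi t)$ on $[-1/4,1/4]$. Shifting a measurement by $t$ changes its law by at most $C\min(1,t^2/\sigma^2)$ in squared Hellinger distance, where the minimum is $1$ if $\sigma=0$. We use Le Cam's two-point method [26], with whichever of the following constructions corresponds to the largest term of $\Delta_0$.

For the first term, take $\kappa=\kappa_0$ and reveal $x_2,\dots,x_n$. On some product of a coordinate cube and an open set, a partial derivative of $\kappa_0$ in its first argument is bounded away from zero. With weight at least $c$, the law of $x_1$ is a mixture of uniform laws on pairs in that cube separated by $t=c\sigma/\sqrt{np}$ in that direction. For each pair, the two data laws have squared Hellinger distance at most $Cnpt^2/\sigma^2$, which is small. If $x_2$ lies in the open set, the two values of $\mathscr K_{12}$ differ by at least $ct$.

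For the other terms, reveal all positions. Take on the order of $h^{-d}$ disjoint balls of radius $h$, with smooth bumps $\psi_a$ equal to $1$ on the concentric balls of half the radius. Let
$$\kappa(x,y)=\kappa_0(x,y)+ch^\beta\sum_{a\ne a'}s_{aa'}\psi_a(x)\psi_{a'}(y),$$
with independent random signs $s_{aa'}=s_{a'a}$. Put $\lambda=n^2ph^{2d}$ and $\phi=\min(1,h^{2\beta}/\sigma^2)$.

With probability at least $c$, the points $x_1,x_2$ lie in distinct half-radius balls, $A_{12}=0$, and at most $C(\lambda+\sqrt\lambda)$ measurements depend on the corresponding sign. Flipping that sign changes $\mathscr K_{12}$ by $2ch^\beta$. It changes the data law by at most $C(\lambda\phi+\sqrt{\lambda\phi})$ in squared Hellinger distance. This is small when
$$h^\beta=c\max\Big\{(n^2p)^{-\frac\beta{2d}},\ \big(\sigma^2/(n^2p)\big)^{\frac\beta{2\beta+2d}}\Big\}.\qquad∎$$
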